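# THE QUASI BLACK HOLE EFFECT FROM DIMENSION THREE ON: EXACT RANGE AND CONSEQUENCE ON RESTARTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $L_m$ be the product of the squared distances to $m$ random points of an $n$-dimensional cube. Bouillard and Jacquet showed that gradient descent on $L_m$ is captured by a fake minimum near the centroid when $n,m\to\infty$ and $\log m=o(n)$. We find the exact range of this effect: the gradient flow is captured with probability tending to one if and only if $n\ge3$, $m\ge4$ and $n+m\to\infty$. Up to factors $(\log m)^{O(n)}$, the probability of escape is $m^{-(n-2)/2}$, and a typical landscape requires $m^{(n-1)(n-2)/n}$ random restarts to find a global minimum. When $m\to\infty$ and $\log m=o(n)$, the number of restarts is $((1+o(1))\,m/\gamma)^n$ with $\gamma=\pi\sqrt{2\pi e/3}$.

***Index Terms***: gradient descent, fake minimum, basin of attraction, stochastic geometry

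## 1. INTRODUCTION

A neural network may be able to represent a function and still fail to learn it. One possible cause is symmetry. Permuting hidden neurons turns one optimal weight vector into many, and their combined attraction may lead the descent to a point far from all of them.

Bouillard and Jacquet [1] modelled this by a product of squared distances to $m$ random global minima in dimension $n$. Their main theorem says that the descent ends at a fake minimum within $o(\sqrt n)$ of the centroid, provided $n,m\to\infty$ and $\log m=o(n)$. Their failure bound is $me^{-bn}$ times a polynomial in $n$, and they give a lower bound of order $e^{bn}/(mn^2)$ on the time needed to find a good starting point.

That argument needs all $m$ distances to concentrate at once, which is impossible when the global minima fill the cube. We show that the effect persists nevertheless, even in dimension three, because the descent passes between the global minima. We also give matching upper and lower bounds for its strength.

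### 1.1. Related landscapes and methods

Bauer, Catanese and Di Scala [2] studied the critical points of the same function for deterministic configurations. They showed that symmetric configurations, including the regular simplex, create extra local minima, whereas planar ones do not. The high level sets are studied in [3]. We know of no estimate of the capture probability beyond [1].

Several of our tools are borrowed. Uniform comparison of empirical and mean gradients and Hessians follows Mei, Bai and Montanari [4], although our summands are singular and $m$ may be much smaller than $n$. We decouple the trajectory from the data by a variant of the leave-one-out method of Chen, Chi, Fan and Ma [5]. Measuring a basin by a flux comes from gravitational allocation [6, 7]. The balance of one charge against the field of the others appears in Hanin's pairing of zeros and critical points [8]. The resulting local flow is the classical Rankine half-body of fluid mechanics.

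## 2. THE MODEL AND RESULTS

Let $b_1,\dots,b_m$ be independent and uniform in $[-1,1]^n$, with centroid $\bar b$, and let
$$L_m(z)=\prod_{i=1}^m|z-b_i|^2 .$$
The *descent with step $r>0$* is the normalized iteration $z\leftarrow z-r\nabla L_m(z)/|\nabla L_m(z)|$ of [1], which stays put at a critical point. For $r=0$ it is the flow $\dot z=-\nabla L_m(z)$.

A *fake minimum* is a local minimum where $L_m>0$. Let $b^*$ be the critical point closest to $\bar b$, with ties broken lexicographically. The descent is *captured* if $b^*$ is a fake minimum and all but finitely many iterates lie within distance $r$ of it. For $r=0$ we require convergence to the fake minimum $b^*$. The letters $c,C$ denote positive absolute constants whose values may change.

**Theorem 1** *Let $n\ge3$ and $m\ge4$, and fix any starting point in the cube.*

*(a) For every $r\ge0$,*
$$P(\text{not captured})\le \min\left\{Cm^{-cn},\ (\log m)^{Cn}m^{-(n-2)/2}\right\}+m\left(\frac{Cr}{\sqrt n}\right)^n .$$

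*(b) The flow converges to a global minimum with probability at least $c^nm^{-(n-2)/2}$.*

*(c) As $n+m\to\infty$, the quantity $\sqrt m\,|b^*-\bar b|$ is bounded in probability.*

**Corollary 1** *Along a sequence of pairs $(n,m)$, the flow is captured with probability tending to one if and only if $n+m\to\infty$ and eventually $n\ge3$, $m\ge4$. Under these conditions, the same holds for every step $r=o(\sqrt n\,m^{-1/n})$.*

A fixed step with $\log m=o(n)$ satisfies the last condition, so this contains the main theorem of [1].

Given the landscape, let $q$ be the fraction of the cube from which the flow reaches a global minimum. The mean number of independent uniform starts needed to find one is $1/q$. The lower bound in Theorem 1(b) comes from rare landscapes, and a typical landscape has a different exponent.

**Theorem 2** *Let $m\to\infty$, with $n\ge3$ depending arbitrarily on $m$.*

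*(a) With probability tending to one,*
$$(\log m)^{-Cn}\le q\;m^{(n-1)(n-2)/n}\le(\log m)^{Cn}.$$

*(b) If $\log m=o(n)$, then $m\,q^{1/n}\to\pi\sqrt{2\pi e/3}\approx7.496$ in probability.*

## 3. STRATEGY OF PROOF

We compare three trajectories. The first follows the mean gradient. The second ignores the global minima in a thin tube around the first. The third is the true descent. The ignored points are unlikely to lie very near the second trajectory, and then the third stays close to it. The second derivative takes over near the origin.

From now on all lengths are divided by $\sqrt n$. The cube becomes $Q=[-n^{-1/2},n^{-1/2}]^n\subset B(0,1)$ and the step becomes $h=r/\sqrt n$. Let $\mu$ be the uniform law on $Q$, let $b\sim\mu$, and let $z_0$ be the starting point. With $k(x)=x/|x|^2$,
$$F(z):=\frac{\nabla L_m(z)}{2mL_m(z)}=\frac1m\sum_ik(z-b_i),\qquad \nabla k(x)=\frac1{|x|^2}\Big(I-\frac{2x\otimes x}{|x|^2}\Big).$$

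The unit ball has volume $\omega_n\le(2\pi e/n)^{n/2}$. With $\kappa=\sqrt{\pi e/2}<3$, we therefore have
$$\mu(B(z,s))\le(\kappa s)^n,\qquad\text{and}\qquad \mu(B(z,s))\ge(s/2)^n\ \text{ if } z\in Q,\ s\le2. \tag{1}$$
The second bound follows by shrinking $Q$ towards $z$. For $n\ge3$ the first gives $E|z-b|^{-11/4}\le C$. By Hölder's inequality,
$$E\big[|z-b|^{-p}\,1_{b\in S}\big]\le C\mu(S)^{1-4p/11}\qquad(0<p<11/4). \tag{2}$$

The law $\mu$ is an $n^{-1/2}$-Lipschitz image of the standard Gaussian law. Gaussian concentration [9, Theorem 5.5] thus gives, for every $\Lambda$-Lipschitz function $Y$ of $b$,
$$\log Ee^{\theta(Y-EY)}\le\theta^2\Lambda^2/(2n). \tag{3}$$

Throughout this section $n\ge3$, $m\ge m_0$, $h\le h_0$, and
$$\ell=\log m,\qquad\delta=\ell^3/\sqrt m,\qquad R=\ell^6\delta+C_1h .$$
We choose the absolute constants in this order: $C_1$ large, $h_0$ small, $m_0$ large.

### 3.1. The gradient analysis

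#### 3.1.1. The mean gradient and its fluctuations

Let $V(z)=E\,k(z-b)$.

**Lemma 1** *The field $V$ is $C^1$, $V(0)=0$, and there is $\lambda\in[1,C]$ such that*
$$\|\nabla V(z)-\lambda I\|\le C|z|^{1/2},\qquad\langle V(z),z\rangle\ge\frac{|z|^2}{(1+|z|)^2}.$$

**Proof** Since $\nabla k$ is locally integrable, $\nabla V(z)=E\nabla k(z-b)$. We have
$$\|\nabla k(x)-\nabla k(y)\|\le C|x-y|^{1/2}\big(|x|^{-5/2}+|y|^{-5/2}\big).$$
This follows from the mean value theorem if $|x-y|\le\frac12\min(|x|,|y|)$, and from the triangle inequality otherwise. By (2), $\nabla V$ is Hölder with exponent $1/2$ and an absolute constant.

The symmetries of the cube give $V(0)=0$ and $\nabla V(0)=\lambda I$ with $\lambda=(1-2/n)E|b|^{-2}$. Here $3\le E|b|^{-2}\le C$, by Jensen's inequality and (2).

Finally let $a=n^{-1/2}$ and $z_j\ge0$. Let $S$ be the contribution of the coordinates other than $j$ to $|z-b|^2$. Integrating over coordinate $j$ and using $\log(A/B)\ge(A-B)/A$, we get
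$$V_j(z)=\frac1{4a}E\log\frac{(z_j+a)^2+S}{(z_j-a)^2+S}\ge\frac{z_j}{(1+|z|)^2}.$$
As $V_j$ is odd in $z_j$, the last claim follows. ∎

Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. Put $k_s(x)=\chi(|x|/s)k(x)$, so that $\|\nabla^jk_s(x)\|\le C\max(|x|,s)^{-1-j}$ for $j=0,1,2$. For a set $T$, define
$$G_T(z)=\frac1m\sum_{b_i\notin T}k_\delta(z-b_i).$$
Call a $C^1$ field $G$ *regular* if, on $B(0,2)$,
$$|G-V|\le\ell^{3/2}/\sqrt m,\qquad\|\nabla G-\nabla V\|\le1/\ell .$$

**Lemma 2** *If $T$ is deterministic and $\mu(T)\le m^{-0.3n}$, then $G_T$ is regular with probability at least $1-m^{-n}$.*

**Proof** The set $T\cup B(z,\delta)$ has measure at most $2m^{-0.9}$. So (2) gives
$$|EG_T-V|\le Cm^{-0.57},\qquad \|E\nabla G_T-\nabla V\|\le Cm^{-0.24}.$$

Fix $z$ and unit vectors $u,v$. We treat two cases together, with $c_0$ a small constant:

- for $j=1$, let $X=1_{b\notin T}\langle k_\delta(z-b),u\rangle$ and $\theta=c_0n/\sqrt m$;
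- for $j=2$, let $X=1_{b\notin T}\langle\nabla k_\delta(z-b)v,u\rangle$ and $\theta=c_0n\delta^2$.

Define $Y$ like $X$, but with $k_{1/10}$ and without the indicator. It is $C$-Lipschitz, so (3) gives $\log Ee^{2\theta(Y-EY)}\le Cn/m$.

The remainder $Z=X-Y$ vanishes outside $T\cup B(z,1/10)$, a set of measure at most $e^{-n}$. Also $|Z|\le C\max(|z-b|,\delta)^{-j}$. Hence $2\theta|Z|\le n/20$ if $c_0$ is small. By (2), $EZ^2\le Ce^{-n/11}$ for $j=1$, and $EZ^2\le C\delta^{-3/2}e^{-n/11}$ for $j=2$. Using $e^x\le1+x+x^2e^{|x|}$ and $\delta^{5/2}\le1/m$, we obtain
$$\log Ee^{2\theta(Z-EZ)}\le4\theta^2e^{n/20}EZ^2\le C/m .$$

By Cauchy–Schwarz, $\log Ee^{\theta(X-EX)}\le Cn/m$. The average of $m$ copies of $X$ therefore exceeds its mean by $4n\ell/(m\theta)$ with probability at most $e^{Cn}m^{-4n}$. This deviation is $C\ell/\sqrt m$ for $j=1$ and $C\ell^{-5}$ for $j=2$.

Take a union bound over $u,v$ in a $1/4$-net of the sphere and $z$ in an $m^{-2}$-net of $B(0,2)$. There are at most $(405m^2)^n$ choices. The fields $G_T$, $\nabla G_T$ and their means are $C\delta^{-3}$-Lipschitz, so the estimates extend to all $z\in B(0,2)$. ∎

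#### 3.1.2. Stability of the descent

When $h>0$, time ranges over $h\mathbb N$ and $\int_0^t ds$ means $h\sum_{s<t}$. Writing $\hat G=G/|G|$, an *orbit* of $G$ is a solution of
$$y_t=y_0-\int_0^t\hat G(y_s)\,ds .$$
The descent is the orbit of $F$, up to a change of time. When $h=0$, "induction" means the usual continuity argument.

**Lemma 3** *Let $G$ be regular, and let $y$ be an orbit of $G$ with $|y_0|\le1$ and $|y_s|\ge R/4$ for $s<t$.*

*(a) For $s\le s'\le t$, we have $|y_{s'}|\le|y_s|-c(s'-s)$.*

*(b) If $z$ is an orbit of another field $G'$, with $z_0=y_0$ and $|z_s-y_s|\le|y_s|/2$ for $s<t$, then*
$$|z_t-y_t|\le C\int_0^t\frac{|G'(z_s)-G(z_s)|}{|y_s|}\,ds .$$

**Proof** On the shell $R/8\le|z|\le2$, Lemma 1 gives $\langle G(z),z\rangle\ge|z|^2/10$ and $|G(z)|\le C|z|$. Thus $\langle\hat G(z),z\rangle\ge c|z|$. Since $h\le8|z|/C_1$ there, (a) follows. In particular, for positive decreasing $\phi$,
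$$\int_0^t\phi(|y_s|)\,ds\le C\int_{R/8}^1\phi(u)\,du, \tag{4}$$
where the right side is an ordinary integral.

Let $\Pi$ be the orthogonal projection onto $G(z)^\perp$. On the shell,
$$\nabla\hat G=\frac{\Pi\,\nabla G}{|G|}=\frac{\lambda}{|G|}\Pi+M,\qquad\|M\|\le\beta(|z|):=C\Big(|z|^{-1/2}+\frac1{\ell|z|}\Big).$$
The first term is positive semidefinite, and $h\lambda/|G|\le1$. So $\|I-h\nabla\hat G\|\le1+h\beta$, and the symmetric part of $\nabla\hat G$ is at least $-\beta I$.

The segments $[y_s,z_s]$ lie in the shell. By (4) and $R\ge m^{-1/2}$, we have $\int_0^t\beta(|y_s|/2)\,ds\le C$. Grönwall's inequality and $|\hat G'-\hat G|\le2|G'-G|/|G|$ now give (b). ∎

#### 3.1.3. Passing between the global minima

We want the descent to enter $B(0,R)$, so assume $|z_0|>R$. Let $x$ be the orbit of $V$ from $z_0$, and let $\tau\le C$ be its first time in $B(0,R/2)$. Define the deterministic tube and the threshold
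$$T=\bigcup_{s<\tau}B(x_s,3\delta),\qquad N=\ell+\frac{\ell^7\delta}{\delta+h}.$$
The tube is covered by $C/(\delta+h)$ balls of radius $4\delta$. By (1), $\mu(T)\le m^{-0.3n}$ and
$$m\mu(T)\le \frac{C\ell^6\delta}{\delta+h}(12\delta)^{n-3}\le e^{-n-1}N .$$
By the binomial tail bound, $T$ contains more than $N$ of the $b_i$ with probability at most $(em\mu(T)/N)^N\le m^{-n}$.

Suppose $G_T$ is regular, and let $y$ be its orbit from $z_0$. Apply Lemma 3 with $G=V$ and $G'=G_T$. Together with (4) and induction, it gives
$$|y_t-x_t|\le C\ell^{5/2}/\sqrt m\le\delta,\qquad |y_t|\ge R/4\qquad(t\le\tau).$$
Define
$$\rho(u)=\frac{\ell^9}{mu}+\ell\sqrt{\frac{Nh}{mu}},\qquad\rho_s=\rho(|y_s|),\qquad W=\bigcup_{s<\tau}B(y_s,2\rho_s).$$
Since $Nh\le\ell R$, we have $1/m\le\rho_s\le\delta$. In particular $W\subset T$.

**Lemma 4** *Suppose $G_T$ is regular. Let $S$ be a set of at most $N+1$ points outside $W$, and let $G'=G_T+\frac1m\sum_{p\in S}k(\cdot-p)$. The orbit $z$ of $G'$ from $z_0$ satisfies $|z_t-y_t|\le\rho_t$ for all $t\le\tau$.*

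**Proof** Assume the bound for $s<t$. For $p\in S$ we then have $|z_s-p|\ge|y_s-p|/2\ge\rho_s$. Hence $|G'(z_s)-G_T(z_s)|\le C|y_s|/\ell^2$, so $G'(z_s)\ne0$.

Next, $|y_s-p|\ge\max\big(\big||y_s|-|p|\big|,\rho_s\big)$. We claim that
$$\int_0^t\frac{ds}{|y_s|\,|y_s-p|}\le\frac{C\ell}{|y_t|}+\frac{Ch}{|y_t|\rho_t}.$$
By Lemma 3(a), the times with $\big||y_s|-|p|\big|\ge ch$ contribute at most $C|y_t|^{-1}\int_0^2du/\max(u,1/m)$, which gives the first term. If $h>0$, there are at most two other times. Each contributes at most $h/(|y_s|\rho_s)$, which gives the second term because $u\rho(u)$ is nondecreasing.

By Lemma 3(b) and $N\le2\ell^7$,
$$|z_t-y_t|\le\frac{CN\ell}{m|y_t|}+\frac{CNh}{m|y_t|\rho_t}\le\frac C\ell\,\rho_t\le\frac{\rho_t}2 .$$
This closes the induction. ∎

Let $\mathcal A$ be the event that $G_T$ is regular, $T$ contains at most $N$ of the $b_i$, and $W$ contains none. On $\mathcal A$, apply Lemma 4 with $S=\{b_i:b_i\in T\}$. For $s<\tau$, the point $z_s$ is within $2\delta$ of $x_s$, hence at distance at least $\delta$ from every point outside $T$. Thus $G'(z_s)=F(z_s)$, and $z$ is the true descent. Since $|z_\tau|\le R/2+2\delta$, *on $\mathcal A$ the descent enters $B(0,R)$*. If $|z_0|\le R$, we take $\mathcal A$ to be the sure event.

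**Lemma 5** *For $u\ge R$, let $\mathcal E_u$ be the event that no $b_i$ lies in $B(0,2u)$. Then*
$$P(\mathcal E_u\setminus\mathcal A)\le2m^{-n}+C^n\ell^9\rho(u)^{n-2}.$$

**Proof** Suppose $G_T$ is regular. By Lemma 3(a), the part of $W$ coming from times with $u\le|y_s|<2u$ is covered by $Cu/(h+\rho(u))$ balls of radius $3\rho(u)$. The definition of $\rho$ gives
$$\rho(u)^2\le\frac{4\ell^9}{mu}\,(h+\rho(u)).$$
So this part has measure at most $C^n\ell^9\rho(u)^{n-2}/m$. Sum over $u,2u,4u,\dots$, using $\rho(2u)\le\rho(u)/\sqrt2$. The set $W'=W\setminus B(0,2u)$ then satisfies
$$m\mu(W')\le C^n\ell^9\rho(u)^{n-2}.$$

Now condition on the index set $J=\{i:b_i\in T\}$ and on the points outside $T$. This determines $G_T$ and $W'$. The remaining points are independent with law $\mu(\cdot\mid T)$. One of them falls in $W'$ with conditional probability at most $|J|\mu(W')/\mu(T)$. Take expectations, using $E|J|=m\mu(T)$, and add the probabilities that $G_T$ is not regular or that $|J|>N$. ∎

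### 3.2. Second derivative analysis

The next lemma is deterministic and holds for arbitrary $m$ and $\lambda,R>0$.

**Lemma 6** *Suppose that $B(a,2R)$ contains no $b_i$, and that $\|\nabla F-\lambda I\|\le2\lambda/3$ on it. Suppose also that $|F(a)|\le\lambda R/6$, $|\bar b-a|\le R/2$ and $h\le R$. Then every descent entering $B(a,R)$ is captured, and*
$$|z-b^*|\le3|F(z)|/\lambda\qquad\text{for }z\in B(a,2R). \tag{5}$$

**Proof** The map $z\mapsto z-F(z)/\lambda$ is a contraction of $B(a,R/2)$ into itself. Its fixed point $p$ is a fake minimum, because $\nabla F(p)$ is positive definite. On $B(a,2R)$,
$$|F(z)-\lambda(z-p)|\le\tfrac23\lambda|z-p| .$$
So $p$ is the only critical point there. It follows that $p=b^*$ and that (5) holds.

The cosine of the angle between $F(z)$ and $z-p$ is at least $\sqrt5/3>0.7$. This proves convergence for the flow. For $h>0$, successive distances $d,d'$ to $p$ satisfy $d'^2\le d^2-1.4hd+h^2$. Thus $d'^2\le d^2-0.4h^2$ if $d\ge h$, and $d'\le h$ if $d\le h$. In all cases the descent remains in $B(p,3R/2)\subset B(a,2R)$ and is captured. ∎

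By (3) and a $1/2$-net of the sphere, $P(|\bar b|>\delta)\le5^ne^{-nm\delta^2/8}\le m^{-n}$. If $u\ge2R$, then on $\mathcal E_u$ we have $F=G_\emptyset$ in $B(0,2R)$. When moreover $G_\emptyset$ is regular and $|\bar b|\le\delta$, Lemma 1 shows that Lemma 6 applies with $a=0$. Therefore
$$P(\mathcal E_u,\ \text{not captured})\le4m^{-n}+C^n\ell^9\rho(u)^{n-2}\qquad(u\ge2R). \tag{6}$$

## 4. THE RANGE OF THE EFFECT

We now prove Theorem 1 and Corollary 1. We may assume that $h$ is below a small absolute constant, since otherwise the last term in Theorem 1(a) exceeds one.

### 4.1. Many global minima

Let $m\ge m_0$ and take $u=2R$ in (6). We have $\rho(u)\le\delta$ and
$$P(\mathcal E_u^c)\le m(12R)^n\le m(24\ell^9/\sqrt m)^n+m(Ch)^n .$$
The failure probability is thus at most $\ell^{Cn}m^{-(n-2)/2}+m(Ch)^n$. The first term is at most $m^{-n/7}$ if $m_0$ is large. This proves (a).

We prove (b) for $m+1$ points, with $h=0$. With probability at least $1/2$, the first $m$ points satisfy all the good events above. Keep the notation $F,b^*$ for these $m$ points. By (5), $|b^*|\le\delta/2$. Also $b^*\in Q$, because $F(b^*)=0$ expresses $b^*$ as a convex combination of the $b_i$.

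By (1), the last point $p$ falls within $c/\sqrt m$ of $b^*$ with conditional probability at least $(c/(2\sqrt m))^n$. Then $|p|\le\delta$, so $p\notin W$. By Lemma 4, the flow of $F+k(\cdot-p)/m$ still enters $B(0,R)$. For $z\in B(0,2R)$ and $w=z-p$,
$$\Big\langle F(z)+\frac{k(w)}m,\,w\Big\rangle\ge\frac{|w|^2}3-|F(p)||w|+\frac1m\ge\frac1m-\frac34|F(p)|^2\ge\frac1{2m}$$
if $c$ is small. So the flow converges to $p$. The $m+1$ possible global minima give disjoint events of equal probability, and summing them proves (b).

### 4.2. Few global minima

Let $4\le m\le m_0$ and fix a small $\varepsilon$. Apply Hoeffding's inequality to the inner products among $z_0/|z_0|,b_1,\dots,b_m$, omitting the first vector if $z_0=0$, and then apply Gram–Schmidt. With probability $1-Ce^{-cn}$, we obtain orthonormal vectors $e_i\perp z_0$ with $|b_i-e_i/\sqrt3|\le\varepsilon$.

Let $F^0$ and $a$ be the field and the centroid of the regular simplex $\{e_i/\sqrt3\}$, the example of [2]. Put $D=(m-1)/(3m)$. Every $z$ in the segment $[z_0,a]$ has squared distance $|z-a|^2+D\ge1/4$ from each vertex. Hence, on this segment,
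$$F^0(z)=\frac{z-a}{|z-a|^2+D},\qquad\nabla F^0(a)=\frac1D\Big(I-\frac2{m-1}\Pi\Big),$$
where $\Pi$ projects onto the directions of the simplex. Since $m\ge4$, the last matrix is within $\lambda'/2$ of $\lambda'I$, where $\lambda'=2/(3D)$.

Within distance $1/4$ of the segment, the first two derivatives of $F^0$ are bounded by $C$, and $F-F^0$ is $O(\varepsilon)$ in $C^1$ norm. So Lemma 6 applies to $F$ at $a$, with $\lambda'$ and a small absolute radius $R'$, once $\varepsilon$ is small.

For $h\le R'/4$, the orbit of $F^0$ follows the segment into $B(a,R'/2)$. Up to that time, $|F^0|\ge cR'$ within distance $cR'$ of it. By Grönwall's inequality, the orbit of $F$ enters $B(a,R')$ if $\varepsilon$ is a small enough absolute constant. This proves (a), since the second term of the minimum exceeds one for $m\le m_0$ when $C$ is large.

For (b) we use a fact valid for all $m$. If $b_1$ is at distance at least $d$ from the other points, then
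$$m\langle F(b_1+w),w\rangle\ge1-\frac{(m-1)|w|}{d-|w|}>0\qquad(0<|w|<d/m). \tag{7}$$
So the open ball of radius $d/m$ about $b_1$ lies in its basin. For $m\le m_0$, (1) shows that with probability at least $c^n$, the point $b_1$ is within $1/(24m^2)$ of $z_0$ while all the others are at distance at least $1/(6m)$ from $z_0$. Then (7) with $d=1/(12m)$ gives (b).

### 4.3. Position of the fake minimum

In our units, (c) asks for $|b^*-\bar b|=O((nm)^{-1/2})$ in probability. By the preceding subsections, (5) holds with probability tending to one.

If $n\le8$, use $|b^*-\bar b|\le3|F(0)|+|\bar b|$. Both vectors are averages of $m$ independent centered vectors with bounded second moments, which suffices.

If $n\ge9$, it is enough to show $E|F(\bar b)|\le C/\sqrt{nm}$. Put
$$p_i=b_i-\bar b,\quad\alpha_i=(1-\tfrac1m)|b_i|^2,\quad\beta_i=|p_i|^2-\alpha_i,\quad\eta_i=\alpha_i^{-1}-(E\alpha_i)^{-1}.$$
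Since $\sum_i p_i=0$,
$$F(\bar b)=\frac1m\sum_i\frac{\beta_ip_i}{\alpha_i|p_i|^2}-\frac1m\sum_i\eta_ib_i+\frac{\bar b}m\sum_i\eta_i .$$
By (1), applied conditionally on the other points, $|p_i|^{-1}$ and $\alpha_i^{-1}$ are bounded in $L^4$.

The variable $\beta_i=|b_i|^2/m-2\langle b_i,\bar b\rangle+|\bar b|^2$ is a sum over coordinates of $n$ independent centered terms, each of $L^2$ norm $O(1/(n\sqrt m))$. So $\|\beta_i\|_2\le C/\sqrt{nm}$, and Hölder's inequality bounds the first sum.

By (3), $\|\alpha_i-E\alpha_i\|_4\le C/\sqrt n$, so $\|\eta_i\|_2\le C/\sqrt n$. The vectors $\eta_ib_i$ are independent and symmetric, and $E|\bar b|^2\le1/m$. These facts bound the other two terms by $C/\sqrt{nm}$ in $L^1$. Theorem 1 is proved. ∎

**Proof of Corollary 1** Sufficiency follows from Theorem 1(a).

For necessity, we recall the planar obstruction (see [2]). If $n=2$, or if $n\ge2$ and $m\le3$, the convex hull of the $b_i$ lies in a plane and contains all critical points. On that plane, $L_m$ is the squared modulus of a complex polynomial. The minimum modulus principle excludes fake minima. If $n=1$, then $\log L_m$ is strictly concave between roots, with the same conclusion. Finally, Theorem 1(b) shows that no fixed pair with $n\ge3$, $m\ge4$ can occur infinitely often. ∎

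## 5. CONSEQUENCE ON RESTARTS

We now prove Theorem 2. Here $h=0$, $G=G_\emptyset$, and *ascent* means the flow $\dot z=F(z)$.

### 5.1. The exponent in every dimension

**Upper bound.** Take $u=m^{-1/n}/\ell$. Then $u\ge2R$ and $P(\mathcal E_u^c)\le(6/\ell)^n$. Integrating (6) over starting points gives
$$E[q\,1_{\mathcal E_u}]\le4m^{-n}+C^n\ell^9\big(\ell^{10}m^{-1+1/n}\big)^{n-2}.$$
Markov's inequality gives the upper bound in (a).

**Lower bound.** With probability at least $1-(3/\ell)^n$, the point $b_1$ is at distance at least $m^{-1/n}/\ell$ from the others. Then (7) and (1) give $q\ge(2\ell)^{-n}m^{-n-1}$. This is enough when $m\le\ell^{4n}$.

Assume now that $m>\ell^{4n}$, and put $u=\ell m^{-1/n}<\ell^{-3}$ and $a=m^{-2/5}$. Since $n<\ell$, we have $B(0,\ell^{-2})\subset Q$. With probability tending to one, $G$ is regular and the following hold.

- Some point $p$ among the $b_i$ lies in $B(0,u)$. This fails with probability at most $\exp(-(\ell/2)^n)$.
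- Every $b_i$ in $B(0,u)$ is at distance at least $2\delta$ from the others. This fails with probability at most $(3\ell)^nm(6\delta)^n$.
- Every ball of radius $2a$ contains at most six of the $b_i$. This fails with probability at most $m\,(m(12a)^n)^6\le Cm^{-1/5}$.

Let $\varrho=c/(mu)$ with $c$ small, so that $\varrho\le\delta/2$. On $B_0=B(p,\varrho)$ we have $F=G+k(\cdot-p)/m$ and $|G|\le Cu$. Hence $\langle F(z),z-p\rangle\ge1/(2m)$ there. So $B_0$ lies in the basin of $p$, and an ascent curve crosses $\partial B_0$ at most once.

Put $t_*=\lambda^{-1}\log(1/(\ell^3u))\le\ell$. We claim that ascent curves from $\partial B_0$ stay in $B(0,\ell^{-2})$ until time $t_*+1$.

Suppose $|z|=s\in[u,\ell^{-2}]$. Lemma 1 gives $|G|\le\lambda s(1+C/\ell)$ on $B(z,a)$. In that ball, $F=G$ outside at most six balls of radius $\delta$. Their distances to $z$ fill a set of length at most $12\delta$. A curve from $z$ therefore needs time at least
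$$\frac{a-12\delta}{\lambda s(1+C/\ell)}\ge\Big(1-\frac C\ell\Big)\frac a{\lambda s}$$
to reach norm $s+a$. Summing over $s=2u,2u+a,\dots$, the time needed to reach norm $\ell^{-2}$ is at least $t_*+\lambda^{-1}\log\ell-C$. This proves the claim.

Next, $\operatorname{div}k=(n-2)/|x|^2\ge0$, so $\operatorname{div}k\ge\operatorname{div}k_\delta-C\delta^{-2}1_{|x|\le\delta}$. Thus, in $B(0,\ell^{-2})$ and off the points $b_i$, which ascent curves never hit,
$$\operatorname{div}F\ge\operatorname{div}G-\frac{C}{m\delta^2}\ge n(\lambda-C/\ell).$$
The region swept by $\partial B_0$ between times $t_*$ and $t_*+1$ lies in $Q$ and in the basin of $p$. By Liouville's formula, its volume is at least
$$n\omega_n\varrho^{n-1}\cdot\frac1{2m\varrho}\cdot e^{n(\lambda-C/\ell)t_*}.$$
Since $\operatorname{vol}Q\le\omega_n$,
$$q\ge\frac{c^n}{m\,(mu)^{n-2}(\ell^3u)^n}\ge\ell^{-Cn}m^{-(n-1)(n-2)/n}.$$
This proves (a). ∎

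### 5.2. The constant in large dimension

Assume $\log m=o(n)$. By (1), Lemma 2 and Hoeffding's inequality, the following hold with probability tending to one:

- $G$ is regular;
- the $b_i$ are at mutual distances at least $1/4$;
- the empirical law of the coordinates of $\sqrt n\,b_i$ tends to the uniform law on $[-1,1]$, uniformly in $i$.

All estimates below are uniform in $i$.

#### 5.2.1. The flow near a global minimum

For $|z|\le1$, the variable $|z-b|^2$ has mean $\sigma=|z|^2+1/3$ and variance $O(1/n)$. Also
$$\Big|k(z-b)-\frac{z-b}\sigma\Big|=\frac{\big||z-b|^2-\sigma\big|}{\sigma|z-b|}.$$
By Cauchy–Schwarz, $V(z)=z/\sigma+o(1)$. Fix $p=b_i$ and write $G(p)=fv$ with $f>0$ and $|v|=1$. Since $|p|^2\to1/3$,
$$f\to\sqrt3/2,\qquad v/f=2p+o(1).$$

On $B(p,1/5)$, the field of the other points is $G-k_\delta(\cdot-p)/m$, which is $C$-Lipschitz. Set $z=p+w/(mf)$ and rescale time. For $|w|\le m/10$, the ascent becomes
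$$\dot w=k(w)+v+\xi(w),\qquad\xi(0)=0,\quad\operatorname{Lip}\xi\le C/m. \tag{8}$$

Fix a small $\varepsilon>0$ and put $K=\varepsilon^{-2}$. Let $\theta\in[0,\pi]$ be the angle between $w$ and $v$, and let $d=|w|\sin\theta$. When $\xi=0$, the Rankine stream function $d+\theta$ is conserved. We perturb it to $\psi_\pm=(1\pm\varepsilon)d+\theta$. Off the axis, (8) gives
$$\dot\psi_\pm=\pm\varepsilon\frac{\sin\theta}{|w|}+O\Big(\frac{1+|w|}m\Big).$$
On the level sets $\psi_\pm=\pi\mp\varepsilon$ with $0<|w|\le2K$, the value of $\sin\theta$ is bounded below in terms of $\varepsilon$ alone. Indeed, as $\sin\theta\to0$, the value of $\psi_\pm$ approaches $0$ or $\pi$. Thus, for large $m$ and $0<|w|\le2K$,
$$\dot\psi_+>0\ \text{ on }\{\psi_+=\pi-\varepsilon\},\qquad\dot\psi_-<0\ \text{ on }\{\psi_-=\pi+\varepsilon\}. \tag{9}$$

#### 5.2.2. Upper bound

A descent starting in $Q$ stays in $Q$, because $-F$ points towards the convex hull of the $b_i$. Take such a descent ending at $p$, and reverse it. Near $w=0$ it has $\psi_-<\pi+\varepsilon$. By (9), it satisfies $d\le\pi+5\varepsilon$ until it first reaches $|w|=K$.

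Suppose it does reach $|w|=K$, and call that time $0$. The radial velocity is then nonnegative, so $\cos\theta\ge-1/K-o(1)$. Together with the bound on $d$, this gives $|w_0-Kv|\le\pi+6\varepsilon$.

Let $w'$ solve (8) from $Kv$. By a continuity argument, for $t\le\varepsilon m$ both solutions satisfy
$$\langle w_t,v\rangle\ge\frac{K+t}2,\qquad|w_t|\le2(K+t),\qquad|\dot w_t-v|\le\frac2{K+t}+\frac{C(K+t)}m .$$
On the segment joining them, the field is Lipschitz with constant $4/(K+t)^2+C/m$. By Grönwall's inequality, $|w_t-w'_t|\le\pi+C\varepsilon$.

At time $\varepsilon m$, the position would be $z=(1+2\varepsilon)p+O(\varepsilon^2)+o(1)$. A fraction $\varepsilon/2+o(1)$ of the coordinates of $\sqrt n\,p$ exceed $1-\varepsilon/2$ in modulus. So $(1+2\varepsilon)p$ is at distance at least $c\varepsilon^{3/2}$ from $Q$. For small $\varepsilon$ we would have $z\notin Q$, so the reversed descent ends before that time.

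In the coordinate $w$, the part of the basin inside $Q$ therefore lies within $\pi+C\varepsilon$ of a curve of length at most $m$, namely the segment $[-Kv,Kv]$ followed by $w'$. Cover it by $Cm/\varepsilon$ balls and sum over $i$. By (1),
$$q\le\frac{Cm^2}\varepsilon\Big(\frac{2\kappa(\pi+C\varepsilon)}{\sqrt3\,m}\Big)^n. \tag{10}$$

#### 5.2.3. Lower bound

Consider $\Omega=\{0<|w|\le2K,\ \psi_+\le\pi-\varepsilon\}$. By (9), the descent cannot leave it through the level set of $\psi_+$. On its part with $|w|=2K$ we have $\theta<\varepsilon$, so the descent points inwards. Finally, $|k(w)+v|\ge\sin\varepsilon$ on $\Omega$, so $\Omega$ contains no critical point for large $m$.

Limit points of a gradient flow are critical, so $\Omega$ lies in the basin of $p$. Note that $\Omega$ contains $B(Kv,\pi-6\varepsilon)$.

It remains to place enough of this ball inside $Q$. Let $J$ be the set of coordinates where $\sqrt n\,p$ exceeds $1-m^{-1/2}$ in modulus, so that $|J|=o(n)$. Obtain $p'$ from $p$ by multiplying the coordinates outside $J$ by $1+2K/m$. Then $p'=p+Kv/(mf)+o(1/m)$. Hence the basin contains $B(p',s)$ with
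$$s=\frac{2(\pi-7\varepsilon)}{\sqrt3\,m}.$$

For $M=M(\varepsilon)$ large and $n$ large, the set $\Gamma=\{g:|g|\le\sqrt n,\ \|g\|_\infty\le M\}$ has volume at least $(2\pi e)^{n/2}e^{-\varepsilon n}$. To see this, take independent standard normal coordinates conditioned to lie in $[-M,M]$. Their variance is below one and tends to one as $M\to\infty$. By the law of large numbers, with probability tending to one the vector lies in $\Gamma$, at a point where its density is at most $(2\pi e)^{-n/2}e^{\varepsilon n/2}$.

Keep those $g\in\Gamma$ whose signs on $J$ are opposite to the signs of $p$. They form a fraction $2^{-|J|}$ of $\Gamma$. For large $m$, the corresponding points $p'+sg/\sqrt n$ all lie in $Q\cap B(p',s)$. Therefore
$$q\ge2^{-|J|}(\kappa se^{-\varepsilon})^n. \tag{11}$$

Take $n$-th roots in (10) and (11), let $m\to\infty$, and then let $\varepsilon\to0$. Both bounds on $mq^{1/n}$ tend to $2\pi\kappa/\sqrt3=\pi\sqrt{2\pi e/3}$. This proves (b). ∎

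## 6. CONCLUSION

The quasi black hole effect needs only three dimensions and four global minima, provided one of the two numbers is large. In the regime of [1], the restart bound $e^{bn}/(mn^2)$ is replaced, for the flow, by the exact growth $((1+o(1))\,m/\gamma)^n$ with $\gamma=\pi\sqrt{2\pi e/3}$. Outside that regime the powers of $m$ are sharp, and we leave open whether the logarithmic factors can be removed. As in [1], the theorems concern the product loss, and their extension to the losses of actual networks remains open.
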